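# Sum-networks: The Sets of Characteristics over Which the Coding Capacity Reaches a Given Rational Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sum-network every terminal has to recover the sum of all source messages. For any positive rational $k/n$ and any finite or co-finite set of primes, a sum-network is known which supports rate $k/n$ in exactly those characteristics. We determine all the sets of primes that can occur for the zero-error coding capacity, with non-linear codes allowed. The sets of characteristics over which a sum-network has capacity at least $k/n$ are precisely the $\Pi_2$ sets, that is, those defined by a condition "for all $i$ there exists $j$" with a decidable predicate. In particular, there is a sum-network whose capacity is not a computable function of the characteristic. We also show that, over any fixed finite field of characteristic at least 5, no algorithm approximates the capacity of sum-networks to arbitrary precision. The proofs use the undecidability of subgroup tests and the recent polynomial inverse theorem for the Gowers $U^4$ norm.

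## I. Introduction

Coding at intermediate nodes achieves the min-cut bound of a multicast network [1], and linear codes suffice for this [2]. For general demands linear codes are not sufficient, and their performance depends on the characteristic of the field [3]. In a sum-network the field is part of the demand, so even the capacity under arbitrary codes can depend on the characteristic.

Sum-networks with two sources or two terminals support rate one whenever every source is connected to every terminal [4]. Larger ones behave differently. Rai and Dey [5] realized every finite or co-finite set of primes as the set of characteristics in which a sum-network is linearly solvable. Rai and Das [6] realized every positive rational number as a capacity. Das and Rai [7] achieved both at once: their networks have a linear solution of rate $k/n$ exactly in a prescribed finite or co-finite set of characteristics. Tripathy and Ramamoorthy [8] showed that the capacities over two fields can be very far apart.

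In these constructions the characteristic enters through the divisors of finitely many integers. This leaves two questions. Which sets of primes can occur in general? And can the capacity over a given field be calculated at all?

Solvability of networks is undecidable [9], as are related exact representability problems [10], [11]. Such results do not exclude an algorithm which approximates the capacity. The closest classification of characteristic sets that we know concerns matroids over division rings, where complements of computably enumerable sets occur [12]. Capacity itself is uncomputable for Gaussian networks and several other channel models; see [13] and the work discussed there. In those models the channel acts symbol by symbol and so supplies coordinates or a metric. A sum-network supplies neither, since its demands are unchanged by any linear change of basis in a block of symbols.

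In this paper we answer the first question for the zero-error coding capacity. For every positive rational $k/n$ and every $\Pi_2$ set $P$ of primes, we construct a sum-network whose capacity is $k/n$ when the characteristic is in $P$ and smaller otherwise. No other sets are possible (Theorem 1). For example, $P$ may be any computably enumerable set, or the set of primes $p$ such that infinitely many pairs of primes differ by $2p$. The second question has a negative answer for every finite field of characteristic at least 5 (Theorem 2). Our codes are non-linear, and we make no claim about linear coding capacity.

The main step is to show that a nearly optimal code contains a set of coordinates. The network forces an approximate multiplication of blocks. We correct it to a bilinear map, and then to an exactly commuting space of matrices. The joint eigenvalues of these matrices are the coordinates, and the linear maps in the code approximately permute them.

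Section II gives the definitions and quoted results. Section III turns systems of encoders and demands into sum-networks. Section IV expresses membership in $P$ by finitely many relations among permutations. Section V contains the linear algebra. Section VI constructs the network and proves the theorems, and Section VII concludes.

## II. Preliminaries

A sum-network $\mathcal N$ is a finite directed acyclic multigraph with sources and terminals. In an $(r,l)$ code over $\mathbb F_q$, each source holds a vector in $\mathbb F_q^r$. Each edge carries a vector in $\mathbb F_q^l$, which is an arbitrary function of the data at its initial node. The code is a *solution* if every terminal computes the sum of the source vectors for all their values. The *capacity* $C(\mathcal N,\mathbb F_q)$ is the supremum of $r/l$ over solutions. Since $\mathbb F_{p^e}\cong\mathbb F_p^e$ additively, the capacity depends only on the characteristic, and we work over $\mathbb F_p$.

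A set $P$ of primes is $\Pi_2$ if there is a computable family of Turing machines $\mathsf M_{p,i}$ such that $p\in P$ exactly when $\mathsf M_{p,i}$ halts for every $i$.

We use an error parameter $\theta\ge1$. Implied constants may depend on $p$ and on the network, but not on $\theta$ or on block lengths and dimensions.

- A dimension, codimension or rank is *small* if it is $O(\theta)$.
- *Few* means $p^{O(\theta)}$, and *dense* means of density at least $p^{-O(\theta)}$.
- For matrices, $A\approx A'$ means that $A-A'$ has small rank.
- Two subspaces are *close* if their intersection has small codimension in their sum.

We quote four theorems. Standard facts on sumsets and Gowers norms can be found in [20]. Write $e(t)=\exp(2\pi it/p)$.

**Theorem A** (polynomial Freiman–Ruzsa theorem [14]). *Let $p$ be any prime and $V$ a finite vector space over $\mathbb F_p$. If $A\subseteq V$ is nonempty and $|A+A|\le p^{\theta}|A|$, then $A$ is covered by few cosets of a subspace of size at most $|A|$.*

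Together with the Balog–Szemerédi–Gowers theorem, this has the following standard consequence. If $f_1,f_2,f_3:V\to V$ satisfy $f_1(a)+f_2(b)=f_3(a+b)$ for a dense set of pairs in $V^2$, all with $a\in A$, then $f_1$ agrees with an affine map on a subset of $A$ which is dense in $V$.

**Theorem B** (polynomial $U^4$ inverse theorem [15]). *Let $p\ge5$. If $f:\mathbb F_p^N\to\mathbb C$ satisfies $|f|\le1$ and $\|f\|_{U^4}\ge p^{-\theta}$, then $|\mathbb E f\,e(-\Phi)|\ge p^{-O(\theta)}$ for some polynomial $\Phi$ of degree at most three.*

**Theorem C** (subgroup tests [16], [17]). *From a Turing machine one can compute a finite set $W$ in a finitely generated free group and a family $\mathcal D$ of subsets of $W$ with the following property. Over all actions on finite sets, the supremum of the fraction of points $\omega$ with $\{w\in W:\omega w=\omega\}\in\mathcal D$ equals one if and only if the machine halts.*

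Here we have merged all challenges of positive probability into one.

**Theorem D** ([18], [19]). *Let $\mathcal X$ be a $\mathbb Z^2$ subshift with a computably enumerable list of forbidden patterns. One can compute a $\mathbb Z^3$ subshift of finite type and a map from its symbols, called tiles, to the alphabet of $\mathcal X$, whose image consists exactly of the elements of $\mathcal X$ extended constantly in the third direction.*

## III. Sum-networks which simulate a system of encoders and demands

A *system* has finitely many variables, encoders and demands, with at least one demand. The variables take values in $V=\mathbb F_p^r$. Each encoder sees a specified set of variables. A demand $(\mathcal E,Q,I)$ consists of a set of encoders and two disjoint sets of variables. It asks for the sum of the variables in $I$, given the messages of $\mathcal E$ and the variables in $Q$.

In an $(r,s)$ *scheme*, each encoder sends a vector in $\mathbb F_p^s$ and every demanded sum is determined. In a $\theta$-*list scheme*, each encoder has at most $p^{r+\theta}$ messages, and the given data always leave at most $p^\theta$ possibilities for the demanded sum.

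Fix $n\ge2$ and put $m=2n-1$. We use the complete-graph construction of [6], [7] as a component. A *block* consists of the following.

1. Middle edges $e_1,\dots,e_m$.
2. A source $A_i$ feeding $e_i$, for each $i$.
3. A source $A_{ij}$ feeding $e_i$ and $e_j$, for each pair $i<j$.
4. A terminal fed by $e_i$ for each $i$, and a terminal fed by $e_i$ and $e_j$ for each pair.
5. Direct edges to each of these terminals from all sources of the network which do not feed its middle edges.

The network has one source for each variable, and one block for each encoder and each demand.

- In an *encoder block* we omit $A_{12}$ and its terminal. The variables seen by the encoder also feed $e_1$. We call $A_1$ the mask of the encoder.
- In the block of a *demand* $(\mathcal E,Q,I)$, all masks and all variables outside $Q\cup I$ also feed $e_1$. One further terminal is fed by this edge and by the edges $e_1$ of the encoders in $\mathcal E$. It has direct edges from $Q$, and from all sources of all blocks except the masks and the source $A_1$ of its own block.

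**Claim 1.** *Over every $\mathbb F_p$ the following hold.*

*(a) An $(r,s)$ scheme with $s\ge r$ gives an $(r,(n-1)r+s)$ solution.*

*(b) An $(r,l)$ solution satisfies $l\ge nr$ and gives a $\theta$-list scheme for every $\theta\ge m(l-nr)$.*

*Proof.* Let $S_i$ be the sum of the sources feeding $e_i$.

(a) The edge $e_i$ carries $S_i$ and the $n-1$ sources $A_{i,i+1},\dots,A_{i,i+n-1}$, with indices modulo $m$. In an encoder block the encoder's message replaces $A_{12}$. Each terminal then has what it needs.

(b) The terminals of a block force $e_i$ to determine $S_i$, and $e_i,e_j$ to determine $S_i+S_j-A_{ij}$. Hence the $m$ messages determine $S_1$ and the tuple $\alpha$ of all $A_{ij}$ and all $A_i$ with $i\ge2$.

In a demand block $\alpha$ has $mn-1$ entries. There are at most $p^{ml}$ tuples of messages, so some value of $\alpha$ allows at most $p^{r+m(l-nr)}$ messages on $e_1$. Varying $A_1$ gives $p^r$ different messages, whence $l\ge nr$. In an encoder block $(\alpha,S_1)$ has $mn-1$ entries, and the same bound holds for some value of it.

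Fix these values in all blocks. Each mask is then a function of the variables seen by its encoder, and so is the message on $e_1$. This defines the encoders.

Consider a demand, and assignments of the variables with the same given data. As $A_1$ varies in the demand block, each assignment produces $p^r$ messages on its edge $e_1$. If two assignments share a message, they give the same total sum and the same $S_1$, and therefore the same demanded sum. So there are at most $p^\theta$ demanded sums. ∎

## IV. A finite set of relations which can be nearly satisfied only in characteristics from a given $\Pi_2$ set

A *presentation* has finitely many permutation letters and subset letters, including all inverses $g^{-1}$ and complements $\bar c$. It has finitely many relations of the forms $w=w'$ and $w=0$, where $w,w'$ are words.

Once the letters are interpreted on a finite set $\Omega$, a word acts from the right as a partial map. A subset letter is the identity on that subset and is undefined elsewhere, and $0$ is the empty map. A presentation is *approximable* if, for every $\varepsilon>0$, some nonempty interpretation satisfies every relation at all but $\varepsilon|\Omega|$ points. A word also defines a matrix by $(wx)(\omega)=x(\omega w)$, with value zero where $\omega w$ is undefined.

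A *rule* is a relation $fw=f$ or $f=0$, where $w$ is a word in permutation letters and $f$ is a product of conjugates of subset letters.

**Claim 2.** *From a Turing machine one can compute a presentation by rules, on two permutations $a,b$ and two subsets $c,d$, which is approximable if and only if the machine halts.*

*Proof.* Take $W,\mathcal D$ from Theorem C. For each $w\in W$ introduce subsets $c_w^0,\dots,c_w^3$ covering $\Omega$, with $c_w^0w=c_w^0$ and $c_w^iwc_w^iw^{-1}=0$ for $i\ge1$. These rules force $c_w^0$ to be the fixed set of $w$. They can always be satisfied, since cycles are 3-colourable. Now forbid the patterns outside $\mathcal D$.

We may assume that this uses $h$ permutations and $h$ subsets. Encode them on $\Omega\times\mathbb Z/h$. Let $a$ shift the levels and let $d$ be level zero. On level $i$, let $b$ and $c$ be the $i$-th permutation and subset. Require that $a^h=1$, that the sets $a^ida^{-i}$ form a partition, and that $b$ preserves each part. Impose the old rules on $d$, with the old letters replaced by $a^iba^{-i}$ and $a^ica^{-i}$.

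Conversely, in an approximate interpretation of these rules, $d$ has density about $1/h$ and is nearly invariant under each $a^iba^{-i}$. It therefore carries an approximate interpretation of the old rules. ∎

Let $P$ be a $\Pi_2$ set. Number the pairs $(p,i)$ by $j=0,1,\dots$, and let $p_j$ be the prime of the $j$-th pair. Let $\Pi_j$ be the presentation given by Claim 2 for its machine.

Write the rules of $\Pi_j$ in succession as a string $\pi_j$. A rule $fw=f$ is written as $fw$ followed by a terminator $\top$, and a rule $f=0$ as $f$ followed by a terminator $\bot$. Using two more symbols, put $\mu_j=\ast\,\bullet^{\,p_j-1}$. Let $\mathcal X$ be the $\mathbb Z^2$ subshift defined by this condition:

> For each $j$, among any $2^{j+1}$ consecutive rows there is a periodic repetition of $\pi_j$ or of $\mu_j$.

Apply Theorem D to $\mathcal X$. The presentation $\Pi$ has the following letters and relations.

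1. Commuting permutations $\tau=\tau_1,\tau_2,\tau_3$, and a subset letter for each set of tiles. The relations say that each point has one tile and that no forbidden pattern occurs. Each point thus has a *symbol* from the alphabet of $\mathcal X$.
2. The letters $a,b,c,d$, which commute with $\tau$. The permutations $a,b$ preserve tiles.
3. A permutation $t$ and a subset $\kappa$, subject to items 4 and 5.
4. Suppose that the symbol at $\omega$ is a letter $g$. Put $\omega'=\omega g\tau$ for a permutation letter and $\omega'=\omega\tau$ for a subset letter. Then $\omega't=\omega t\tau$. If $\omega\in\kappa$ and $\omega g$ is defined, then $\omega'\in\kappa$.
5. If the symbol at $\omega$ is a terminator, then $\omega\tau$ is fixed by $t$ and lies in $\kappa$. A point of $\kappa$ with symbol $\top$ is fixed by $t$. No point of $\kappa$ has symbol $\bot$.

Let $e_\ast,e_\bullet$ be the subsets with symbols $\ast,\bullet$. Put
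$$\gamma_0=e_\ast\tau e_\bullet,\qquad \gamma_1=e_\bullet\tau e_\bullet,\qquad \gamma_2=e_\bullet\tau e_\ast,\qquad w_p=\gamma_0\gamma_1^{p-2}\gamma_2 .$$
The characteristic enters through two further matrices $R,R'$ and the equations
$$\gamma_0R=\gamma_0R',\qquad \gamma_1R=(R+R')\gamma_1,\qquad \gamma_1R'=R'\gamma_1,\qquad (R+R')\gamma_2=\gamma_2. \tag{1}$$
By induction they give $\gamma_0\gamma_1^iR=(i+1)\gamma_0\gamma_1^iR'$. Hence, for every prime $p$,
$$w_p=p\,\gamma_0\gamma_1^{p-2}R'\gamma_2. \tag{2}$$

**Claim 3.** *(a) Let $p\in P$ and $\varepsilon>0$. There is an interpretation, with $|\Omega|$ divisible by $2^p-1$, and there are $R,R'$ over $\mathbb F_p$, such that the relations of $\Pi$ and (1) hold up to matrices of rank $\varepsilon|\Omega|$.*

*(b) If $\Pi$ together with $w_p=0$ is approximable, then $p\in P$.*

*Proof.* (a) Fill each row whose index has 2-adic valuation $j$ with $\pi_j$ if $p_j=p$, and with $\mu_j$ otherwise. Fill row zero arbitrarily. This configuration lies in $\mathcal X$, so it lifts to a tiling.

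Choose $j_0$ large. By taking disjoint copies, find one set $F$, of size divisible by $2^p-1$, carrying accurate interpretations of all $\Pi_j$ with $j\le j_0$ and $p_j=p$. Put $\Omega=(\mathbb Z/N)^3\times F$, with tiles copied from a large box.

On the rows containing these $\pi_j$, let $a,b,c,d$ act on $F$ by the chosen interpretation. Let $t$ be the inverse of the product of the permutation letters read since the last terminator. Let $\kappa$ be the range of the word read since then. On the other rows interpret these letters trivially.

On a row containing $\mu_j$, let $R'$ be the scalar $1/p_j$, and let $R$ be $i/p_j$ at the $i$-th symbol $\bullet$ of a period. This is possible because $p_j\ne p$. Put $R=R'=0$ elsewhere.

Failures occur only near the faces of the box, in rows of valuation above $j_0$, and where an interpretation on $F$ fails. Their proportion can be made arbitrarily small.

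(b) Take interpretations whose error tends to zero, and fix $j$ with $p_j=p$. By compactness, the tiles in any fixed window around almost every point extend to a valid tiling. The relation $w_p=0$ excludes repetitions of $\mu_j$. So the set $\Omega_j$ of points at which a copy of $\pi_j$ starts, just after a terminator, has density bounded away from zero. By item 2 it is nearly invariant under $a$ and $b$.

Suppose that a rule with letters $g_1\cdots g_h$ starts at $\omega$, and that no relation fails nearby. By items 2, 4 and 5 and induction, the point $\omega_i=\omega g_1\cdots g_i\tau^i$, whenever defined, lies in $\kappa$ and satisfies $\omega_it=\omega\tau^i$. At the terminator this says that the rule holds at $\omega$.

Since $a,b,c,d$ commute with $\tau$, every rule of $\Pi_j$ holds at almost every point of $\Omega_j$. Thus $\Pi_j$ is approximable. This holds for every $j$ with $p_j=p$, so $p\in P$. ∎

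## V. Linear spaces of matrices whose commutators have small rank

In this section $p\ge5$. A *family* is a linear map from a finite $\mathbb F_p$-space $B$ to a space of matrices. For two families put
$$(Y\wedge X)(b,b')=Y(b)X(b')-Y(b')X(b).$$
Our aim is Lemma 5, which corrects a nearly commuting family to a commuting one.

The first two lemmas use tangent-space and Schur-complement arguments of the kind found in [21], [22]. The descent in Lemma 1 is Kempf's convexity argument [23], which Derksen [24] applied to tensors.

**Lemma 1.** *Let $N:B\to\operatorname{Hom}(V,W)$ be a family with $\operatorname{rank}N(b)\le\rho$ for at least $p^{-\eta}|B|$ values of $b$, where $\rho,\eta\ge1$. There are subspaces with $N(B')V'\subseteq K$, where $\operatorname{codim}B'=O(\eta)$ and $\operatorname{codim}V',\dim K=O(\rho)$.*

*Proof.* We may take $\rho$ to be an integer. Work first over $\overline{\mathbb F}_p$. Let $d=\dim B$, and let $c$ be the codimension of the variety where the rank is at most $2\rho$.

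Take $c$ generic linear combinations of the minors of size $2\rho+1$, and $d-c$ generic combinations of the polynomials $b_i^p-b_i$. Their common zero set is finite. At each of the given points the minors vanish to order at least $\rho+1$. Bézout's theorem with multiplicities [25, Cor. 12.4] gives
$$p^{d-\eta}(\rho+1)^c\le(2\rho+1)^cp^{d-c}.$$
Hence $c\le2\eta$. On a component of codimension $c$, choose $b_0$ of maximal rank. Every tangent vector $b$ at $b_0$ satisfies $N(b)\ker N(b_0)\subseteq\operatorname{im}N(b_0)$. This gives the three subspaces over $\overline{\mathbb F}_p$, with bounds $(d_1,d_2,d_3)=(2\eta,2\rho,2\rho)$.

Now regard $N$ as a tensor in $B^*\otimes V^*\otimes W$. Consider bases of the three factors over $\overline{\mathbb F}_p$ with non-negative weights, such that each basis tensor occurring in $N$ has total weight at least one. Minimize $\sum_i\|w_i\|^2/d_i$, where $w_i$ is the vector of weights in factor $i$. The minimum is attained, because there are finitely many possible supports. It is at most 3.

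Both the constraint and the cost depend only on the filtrations by weight. Any two filtrations have a common adapted basis, in which their weights can be averaged. By strict convexity the minimizing filtrations are unique. They are therefore Galois invariant, and so defined over $\mathbb F_p$.

The subspaces of weight at least $1/3$ have dimensions at most $27d_i$, and every term of $N$ has a factor in one of them. ∎

**Lemma 2.** *Let $C:B\times B\to\operatorname{Hom}(V,W)$ be bilinear and alternating, with all values of rank at most $\theta$. There are families $\beta:B\to\operatorname{Hom}(V,U)$ and $\alpha:B\to\operatorname{Hom}(U,W)$ such that all values of $C+\alpha\wedge\beta$ map $V'$ into $K$, where $\dim U$, $\dim K$ and $\operatorname{codim}V'$ are small.*

*Proof.* Call a bilinear matrix *simple* if it is a column times a row, where either one factor is constant or one is linear in $b$ and the other in $b'$. We show that a bilinear matrix of generic rank $\rho$ is a sum of $O(\rho)$ simple matrices.

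A nonzero minor of size $\rho$ has degree $2\rho$. By the multiplicity Schwartz–Zippel lemma [26], it has multiplicity at most $2\rho/q$ at some point over $\mathbb F_q$. There the rank is at least $\rho(1-2/q)$. Taking $q=p$ shows that $C$ has generic rank $O(\theta)$.

Take $q=p^2$ and such a point $(b_0,b_0')$, of rank $\rho_0$. Choose bases in which $C(b_0,b_0')=\operatorname{diag}(I,0)$. The Schur complement of $C(b_0+sb,b_0'+tb')$ has rank at most $\rho-\rho_0$. Its coefficient of $st$ is
$$C_{22}(b,b')-C_{21}(b,b_0')C_{12}(b_0,b')-C_{21}(b_0,b')C_{12}(b,b_0').$$
Differentiating a rank factorization shows that this has generic rank at most $4(\rho-\rho_0)$. It differs from $C$ by $O(\rho)$ simple matrices.

Apply an $\mathbb F_p$-linear retraction $\mathbb F_{p^2}\to\mathbb F_p$ to all coefficients. It is a linear combination of the two field automorphisms, so it at most doubles the generic rank. It also at most doubles the number of simple terms. The remainder now has generic rank at most $16\rho/p^2\le16\rho/25$, and iteration proves the assertion.

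Finally, antisymmetrize the decomposition of $C$. The terms with a constant factor define $V'$ and $K$, and the others define $\alpha$ and $\beta$. ∎

**Lemma 3.** *Let $X,Y,Z:B\to\operatorname{End}V$ be families such that all values of $Y\wedge X$ and $Z\wedge Y$ have rank at most $\theta$. After adding $O(\theta)$ coordinates to $V$, there are families $X'\approx X$, $Y'\approx Y$, $Z'\approx Z$ with $Y'\wedge X'=Z'\wedge Y'=0$.*

*Proof.* It suffices to reduce the bound from $\theta$ to $\theta/2$ at cost $O(\theta)$, since the costs then form a geometric series.

*Step 1: confining the errors.* Apply Lemma 2 to $Y\wedge X$. Add $U$ as new coordinates, add $\beta$ to $X$ and $\alpha$ to $Y$, and precompose $X$ with a projection onto $V'$. All values of $Y\wedge X$ now have image in one small subspace.

Next apply Lemma 2 to $Z\wedge Y$, using further new coordinates, and compose $Z$ with a projection killing the resulting small subspace. We obtain
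$$Y\wedge X=\iota\gamma,\qquad Z\wedge Y=\gamma'\pi .$$
Here $\iota:K\to V$ is an inclusion, $\pi:V\to Q$ is a surjection, and $\gamma,\gamma'$ are bilinear and alternating. Both $K$ and $Q$ have dimension at most $d=O(\theta)$. From now on put $\alpha(b)=Z(b)\iota$ and $\beta(b)=\pi X(b)$.

*Step 2: making images independent.* Fix $\varepsilon>0$. All elements of $B$ below are independent and uniform. The expected increments of $\dim\sum_{i\le t}\alpha(b_i)K$ are non-increasing and lie in $[0,d]$. So for some $t=O(1/\varepsilon)$ the next four differ by at most $\varepsilon d$.

Fix suitable $b_1,\dots,b_t$, and compose $Z$ with a projection whose kernel is this sum. For four fresh elements, the sum of the images of $\alpha$ is now direct up to expected dimension $O(\varepsilon d)$. Treat $X$ dually, so that the same holds for the row spaces of $\beta$.

Write $\sim$ for equality up to expected rank $O(\varepsilon d)$, and use "nearly" in the same sense. These constants do not depend on $\varepsilon$.

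*Step 3: removing kernels.* On $K_0=\ker\alpha(b_0)$ we have $\alpha(b)=\alpha(b+b_0)$. Since $b$ and $b+b_0$ are independent, $\alpha(b)|_{K_0}\sim0$. Since $\alpha(b)$ and $\alpha(b_0)$ have the same expected rank, $\alpha(b)$ is nearly injective on a complement $K_1$ of $K_0$ in $K$. Dually, $\beta(b)$ nearly maps into and onto $Q_1=\operatorname{im}\beta(b_0)$.

Compose $Y$ on the left with a projection which has kernel $K_0$ and fixes $K_1$, and on the right with a projection onto $\pi^{-1}Q_1$. Rename $K_1,Q_1$ as $K,Q$, and compose $\gamma,\pi$ with these projections. We still have $Y\wedge X\sim\iota\gamma$ and $Z\wedge Y\sim\gamma'\pi$. Moreover, for four independent elements,
$$(\alpha(b_i))_i:K^4\to V\ \text{ is nearly injective},\qquad (\beta(b_i))_i:V\to Q^4\ \text{ is nearly surjective}. \tag{3}$$

*Step 4: the correction.* Expanding the alternating sum of $Z(b_1)Y(b_2)X(b_3)$ in two ways gives
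$$\sum_{\rm cyc}\alpha(b_1)\gamma(b_2,b_3)\sim\sum_{\rm cyc}\gamma'(b_1,b_2)\beta(b_3). \tag{4}$$
By (3), $\gamma(b_2,b_3)$ nearly vanishes on $\bigcap_{i\le3}\ker\beta(b_i)$. For two independent choices of $b_1$, these subspaces nearly span $\ker\beta(b_2)\cap\ker\beta(b_3)$. Using (3) and the antisymmetry of $\gamma$, we can thus write
$$\gamma(b,b')\sim u(b,b')\beta(b')-u(b',b)\beta(b),\qquad u(b,b'):Q\to K.$$
Substitute this in (4) and compare the coefficients of $\beta(b_3)$:
$$\gamma'(b_1,b_2)\sim\alpha(b_1)u(b_2,b_3)-\alpha(b_2)u(b_1,b_3).$$
The left side does not involve $b_3$. By (3) again, $u(b,b')\sim u(b)$ for a function of $b$ alone.

Choose a further random $b_*$ and a map $\sigma$ with $\beta(b_*)\sigma\sim I$. Then
$$u(b)\sim\bigl(\gamma(b,b_*)+u(b_*)\beta(b)\bigr)\sigma .$$
The right side is linear in $b$, so we may take $u$ to be a family. We have $\gamma\sim u\wedge\beta$ and $\gamma'\sim\alpha\wedge u$. Replacing $Y$ by $Y-\iota u\pi$ gives $Y\wedge X\sim0$ and $Z\wedge Y\sim0$.

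Fix the auxiliary random choices. By bilinearity, the maximal rank of either product is at most four times its average rank. A sufficiently small constant $\varepsilon$ makes it at most $\theta/2$. Every change had rank $O(\theta/\varepsilon)$. ∎

The next two proofs adapt Petridis's extremal choice [27] and Dyson's transform. A linear version of the latter appears in [28].

**Lemma 4.** *Let $X:B\to\operatorname{Hom}(V_0,V_1)$ and $Y:B\to\operatorname{Hom}(V_1,V_2)$ satisfy $Y\wedge X=0$. Suppose that $X(\ell)V_0$ has codimension $d$ in $X(B)V_0$, for some $\ell\in B$. There is a subspace $B_1\ni\ell$ of codimension at most $2d$ such that $N=X(B_1)V_0$ satisfies $Y(B_1)N=Y(\ell)N$.*

*Proof.* Choose $B_1\ni\ell$ maximizing $\dim B_1-2\dim X(B_1)V_0$. Comparison with $B$ bounds its codimension.

Let $\xi$ be a functional vanishing on $Y(\ell)N$. Let the pairing $\xi(Y(b)x)$ on $B_1\times N$ have rank $\rho$ and left kernel $B_2\ni\ell$. Since $Y\wedge X=0$, the space $X(B_2)V_0$ lies in the right kernel. Passing to $B_2$ increases the objective by at least $\rho$. Hence $\rho=0$. ∎

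**Lemma 5.** *Let $M:B\to\operatorname{End}V$ be a family whose commutators all have rank at most $\theta$. After adding $O(\theta)$ coordinates to $V$, there is a commuting family $T$, defined on a subspace of $B$ of small codimension, with $T(b)\approx M(b)$.*

*Proof.* Adjoin a basis element $\ell$ with $M(\ell)=I$. Apply Lemma 3 to three copies of $M$, call the resulting families $X,Y,Z$, and apply Lemma 4. The space $N$ has small codimension.

Choose a family $T$ on $N$ with $Y(\ell)T(b)=Y(b)|_N$ for $b\in B_1$. Then $T(b)\approx M(b)|_N$, and
$$Z(\ell)Y(\ell)T(b)T(b')=Z(b)Y(b')|_N$$
is symmetric in $b,b'$. So all commutators of the transposed family $S$ vanish on one subspace of small codimension.

Among pairs $(B',A)$ such that the commutators of $S(B')$ vanish on $A$, maximize $\dim B'+2\dim A$. Both codimensions are small. For $a\in A$ put $B''=\{b\in B':S(b)a\in A\}$. If $b\in B'$ and $b_1,b_2\in B''$, then
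$$S(b_1)S(b_2)S(b)a=S(b_1)S(b)S(b_2)a=S(b)S(b_1)S(b_2)a,$$
which is symmetric in $b_1,b_2$. Thus $(B'',A+S(B')a)$ is another such pair. Its second member gains as much dimension as its first loses, so maximality gives $B''=B'$.

Therefore $A$ is invariant under $S(B')$, and the restrictions to $A$ commute. Extend them by zero and transpose. ∎

**Lemma 6.** *Let $T$ be a commuting family and $U$ a subspace. Suppose that $\dim(U+T(b)U)-\dim U$ is small for a dense set of $b$. Then some subspace close to $U$ is invariant under $T(B_1)$, for a subspace $B_1$ of small codimension.*

*Proof.* Lemma 1 gives $T(B')U'\subseteq U+K$, where $\dim K$ is small and $B'\subseteq B$, $U'\subseteq U$ have small codimension. Adjoin $\ell$ with $T(\ell)=I$ and apply Lemma 4 with $V_0=U'$. ∎

## VI. A sum-network which has capacity $k/n$ only over fields of characteristic from a given $\Pi_2$ set of primes

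Fix $P$ and its presentation $\Pi$. We construct a system which does not depend on the field.

*Operators and relations.* The operator symbols and their relations are listed below.

1. The letters of $\Pi$, together with $R,R'$. They satisfy the relations of $\Pi$ and (1). Also $gg^{-1}=1$ for permutation letters, and $c^2=c$, $c+\bar c=1$ for subset letters.
2. A symbol $E$ and two $2\times2$ arrays $U,U'$ of symbols, with
$$U'U=1,\qquad U\operatorname{diag}(E,E)=\operatorname{diag}(1,E+1)\,U. \tag{5}$$
3. Symbols $L,L',D$, with $LL'=L'L$, $LD=DL$ and $D^2=1$.
4. For each $q\in\{2,3\}\setminus P$, a symbol $G_q$ with $qG_q=1$.

The symbols $L,L',D$ have the variables $y,y',u$, respectively, as *parameters*. The other symbols have none.

*Circuits.* Each gate of a circuit creates a new variable. An *addition gate* outputs minus the sum of one or two distinct earlier variables; such gates build all integer combinations. An *operator gate* applies a symbol to an earlier variable. A *check* says that a variable is zero.

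The first circuit has a single input $z_0$. For each relation $f=0$ above, it computes $fz_0$ and checks the result.

The second circuit has inputs $x,y,y',u,h,h_1,\dots,h_4$. It also has *squaring gates*, written $z^2$, and one gate which outputs a function $v$ of $u$. Repeated occurrences of a square refer to the same gate. The circuit computes $Eu$ and checks the following.

- **(C1)** The alternating sum of the squares $(h+\sum_i\omega_ih_i)^2$ over each three-dimensional face of $\{0,1\}^4$ is zero.
- **(C2)** $(x+y)^2-x^2-y^2=2Lx$ and $(x+y')^2-x^2-y'^2=2L'x$.
- **(C3)** $(x+gy)^2+(x-gy)^2-2x^2=2g(y^2)$ for each letter $g$ of $\Pi$.
- **(C4)** $(x+v)^2+(x-v)^2-2x^2=2v$ and $(x+v)^2-(x-v)^2=2Dx+2x$.
- **(C5)** $z^2-3h^2+3(2h-z)^2-(3h-2z)^2=0$ for each $z$ which is squared in (C2)–(C4).

*Encoders and demands.* There is one encoder per gate. The encoder of an operator gate sees only its input, its output and its parameter. The encoder of any other gate sees all variables of its circuit and $y,y',u$.

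The following demands are given all the encoders of their circuit. Those of the first circuit are also given $y,y',u$.

1. For an addition gate, the sum of its inputs and output.
2. For a check, its variable.
3. For a squaring gate and for the gate $v$, the output, given the input.
4. The variable $u$, given $v$ and $Eu$.

Finally we add a linearity test. For each symbol take new variables $a',b',a'',b''$ and two encoders. They see $(a',b')$ and $(a'',b'')$ respectively, and the parameter. For each gate with this symbol, input $a$ and output $b$, add an encoder which sees $a,a',a''$. Demand both $a+a'+a''$ and $b+b'+b''$, given only the parameter, the gate's encoder and these three encoders.

Let $\mathcal N_P$ be the sum-network of this system from Section III.

**Claim 4.** *If $p\in P$, then $C(\mathcal N_P,\mathbb F_p)=1/n$.*

*Proof.* Take the matrices of Claim 3(a), with $r=|\Omega|$. Let $E$ be diagonal, with the eigenvalue $i$ repeated $2^{p-i}r/(2^p-1)$ times for $1\le i\le p$. The two diagonal matrices in (5) are similar, which gives $U,U'$.

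Since $|\ker E|=p^{r/(2^p-1)}\le2^r$, we can choose $v(u)\in\{0,1\}^r$ so that $v(u)$ and $Eu$ determine $u$. Let squaring be coordinatewise. Let $L,L',D$ be coordinatewise multiplication by $y$, $y'$ and $2v(u)-1$. Put $G_q=1/q$.

For a variable $w$, let $\hat w$ be the value which the circuit computes from its inputs. These values satisfy (C1)–(C5) exactly. In the first circuit, each checked value lies in a fixed subspace of dimension at most $\varepsilon r$.

The encoder of an operator gate $G$, with input $a$ and output $b$, sends $b-Ga$. Every other gate's encoder sends $w-\hat w$ for its output $w$. One addition encoder of the first circuit also sends the checked values $\hat w$, using $O(\varepsilon r)$ further symbols.

From these messages one finds all the differences $w-\hat w$ in order. The parameters are not needed for this in the second circuit, where $L,L',D$ are applied only to the input $x$. Demands 1–4 are therefore met. In the linearity test, send $b'-Ga'$, $b''-Ga''$ and $a+a'+a''$.

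This is an $(r,r+O(\varepsilon r))$ scheme. Apply Claim 1 and let $\varepsilon\to0$. ∎

For the converse, fix a $\theta$-list scheme over $\mathbb F_p$.

**Claim 5.** *For every prime $p$, the symbols can be assigned matrices, each depending only on its own parameter, so that all relations hold up to small rank for all $y,y',u$. For an operator gate with matrix $G$, the vector $b-Ga$ takes few values once the parameter and the message are fixed.*

*Proof.* Fix a symbol and its parameter. Let $\Gamma',\Gamma''\subseteq V^2$ be largest level sets of its two auxiliary encoders. They have size at least $p^{r-\theta}$. For any level set $\Gamma$ of the encoder of a gate with this symbol, the linearity test gives
$$|\Gamma+\Gamma'+\Gamma''|\le p^{r+3\theta}.$$
By the Plünnecke–Ruzsa inequality and Theorem A, there is a subspace $H$ of dimension at most $r+3\theta$, one of whose cosets contains $p^{r-O(\theta)}$ points of $\Gamma'$. The displayed bound then shows that every $\Gamma$ meets few cosets of $H$.

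The other three encoders do not see $b'$, so $\Gamma'$ has at most $p^\theta$ points with a given first coordinate. Thus $H$ projects onto a subspace of small codimension, and it is close to the graph of a matrix $G$. This proves the second assertion.

Now fix any $y,y',u$ and consider the first circuit. It has one more variable than encoders. By the pigeonhole principle there are $p^{r-O(\theta)}$ assignments on which all messages, demanded sums and vectors $b-Ga$ are constant. On these assignments every variable is an affine function of $z_0$ with the intended linear part. So each $fz_0$ is constant on a dense set of $z_0$, and $f\approx0$. ∎

Write $L_y,L'_{y'},D_u$ for the matrices with parameters. Subtracting scalars in (5) gives
$$2\dim\ker(E-1)\ge r-O(\theta),\qquad 2\dim\ker(E-i-1)\ge\dim\ker(E-i)-O(\theta).$$
Since $E-p=E$,
$$\dim\ker E\ge2^{-p}r-O(\theta). \tag{6}$$
In Claims 6 and 7 we assume $p\ge5$.

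**Claim 6.** *There is a family $M:V\to\operatorname{End}V$ with $M(y)x=M(x)y$ and the following properties.*

*(a) $L_y\approx M(y)+J_1$ and $L'_{y'}\approx M(y')+J_2$ on dense sets $A$ and $A'$ respectively, for fixed matrices $J_1,J_2$.*

*(b) For each letter $g$, we have $M(gy)g\approx gM(y)$ on a dense set of $y$.*

*(c) There are a matrix $J$ and a set $\mathcal V$ of at least $p^{2^{-p}r-O(\theta)}$ vectors on which $M(v)v+Jv$ is constant. For each $v\in\mathcal V$, the matrix $\Delta_v=2M(v)+J$ satisfies $\Delta_v\approx D_u$ for some $u$.*

*Proof.* Apply the pigeonhole principle to the second circuit, fixing the messages and the positions in all the lists. We get a dense set $\mathcal C$ of input tuples, each with values for the other variables, such that:

- additions, checks and operator gates without parameters hold up to constants;
- the remaining operator gates hold up to functions of their parameters;
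- each square is a function of its input, $v$ is a function of $u$, and $u$ is a function of $(v,Eu)$.

Call a value of a variable *popular* if it occurs in at least $|\mathcal C|/(2|V|)$ tuples. Tuples with popular values make up at least half of $\mathcal C$. Restricting to a dense set of popular values keeps $\mathcal C$ dense.

Let $f_\omega$, for $\omega\in\{0,1\}^4$, be the squaring functions in (C1), extended arbitrarily to $V$. Translate them so that the constants in (C1) vanish. Let $A_0$ be the set of popular values of $h$. Put $F_\omega(z,\xi)=e(\xi\cdot f_\omega(z))$, and multiply $F_0$ by the indicator of $z\in A_0$.

Averaging over the $\xi$-coordinates shows that the Gowers inner product of the $F_\omega$ is the probability that $h\in A_0$ and all the equations (C1) hold. By the Gowers–Cauchy–Schwarz inequality, $\|F_0\|_{U^4}\ge p^{-O(\theta)}$. So $F_0$ correlates with a cubic $\Phi(z,\xi)$, by Theorem B. This use of the $U^4$ norm follows Kazhdan and Ziegler [29].

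We have
$$\Phi(z,\xi+\zeta)-\Phi(z,\xi-\zeta)=2\zeta\cdot\nabla_\xi\Phi(z,\xi)+2\Phi_3(\zeta),$$
where $\Phi_3$ is the part of $\Phi$ which is cubic in $\xi$. Apply Cauchy–Schwarz and fix a suitable $\xi$. This gives
$$\mathbb E_z\,1_{A_0}(z)\,\bigl|\chi\bigl(f_0(z)-\nabla_\xi\Phi(z,\xi)\bigr)\bigr|\ge p^{-O(\theta)},\qquad \chi(t)=\mathbb E_\zeta\, e(2\zeta\cdot t-2\Phi_3(\zeta)).$$
Since $\sum_t|\chi(t)|^2=1$, the argument of $\chi$ is constant on a dense subset of $A_0$. After shrinking $\mathcal C$, the gate $h^2$ thus equals a polynomial map $\Psi(h)$ of degree at most two. Write its quadratic part as $M(h)h$, with $M$ symmetric.

Subtract $\Psi$ from the four squares in (C5). This leaves an equation among three functions, of $z$, $2h-z$ and $3h-2z$. It holds on a dense set of pairs $(z,h)$ with $z$ popular. The three linear forms are pairwise independent. By the consequence of Theorem A, we can shrink $\mathcal C$ so that $z^2$ equals $M(z)z$ plus an affine function of $z$. Do this for each $z$ in turn.

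The first check in (C2) now says that $(M(y)+J_1-L_y)x$ is a function of $y$ on $\mathcal C$. For popular $y$ this holds on a dense set of $x$, which proves the assertion for $L$. The argument for $L'$ is the same.

In (C3) fix a popular $x$. Then $M(gy)gy-gM(y)y$ is affine on a dense set of $y$. A dense set contains a dense collection of parallelograms. Hence $M(gy)gx=gM(y)x$ on a dense set of pairs, which gives (b).

Let $J_+,J_-$ be the linear parts of the affine corrections for $(x+v)^2$ and $(x-v)^2$. Put $J=(J_+-J_-)/2-I$. Then (C4) says that $M(v)v+Jv$ is a function of $x$, and that $(\Delta_v-D_u)x$ is a function of $u$. Restrict to popular $u$, and then fix a popular $x$. A dense set of $u$ remains. Since $(v,Eu)$ determines $u$, (6) gives (c). ∎

We next obtain a commuting family. Fix $y_0\in A$ and $y_0'\in A'$. By Claims 5 and 6(a),
$$[M(y),M(y')]\approx0\qquad\text{for all }y\in A-y_0,\ y'\in A'-y_0' .$$
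Apply Lemma 1 to $y\mapsto\bigoplus_{y'}[M(y),M(y')]$. On a subspace $B_1$ of small codimension, the average rank over these $y'$ is small. So for half of these $y'$ the average rank over $B_1$ is small.

Apply Lemma 1 again, to $y'\mapsto\bigoplus_{y\in B_1}[M(y),M(y')]$. The average over $B_1$ is then small for every $y'$ in a subspace $B_2$ of small codimension. By linearity, the maximum over $B_1$ is at most twice the average.

Lemma 5 now applies on $B_1\cap B_2$. It gives a commuting family $T$ on a slightly larger space $V^+$, defined on a subspace $B\subseteq V$ of small codimension. We extend all other matrices by zero. By Lemma 1 we may also assume that
$$(M(b)-T(b))V'\subseteq K\qquad(b\in B), \tag{7}$$
where $V'\subseteq V$ has small codimension and $K$ has small dimension.

**Claim 7.** *If $B_0\subseteq B$ is a subspace and every matrix in $T(B_0)$ is nilpotent, then $\operatorname{codim}_VB_0\ge2^{-p}r-O(\theta)$.*

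*Proof.* Restrict $\mathcal V$ to the coset of $B_0$ containing the most points of it. It suffices to show that few points remain.

Choose $v_0\in\mathcal V$. By Claims 5 and 6, $\Delta_{v_0}$ commutes with $T(b)$ up to small rank for a dense set of $b\in B$. By Lemma 6 its graph is close to a subspace which is invariant under $T\oplus T$ on some $B'\subseteq B$ of small codimension.

Put $B''=B_0\cap B'$. Restrict $\mathcal V$ to a most populated coset of $B''$, and choose $v_1$ in it. The shear
$$(x,x')\mapsto(x,\;x'+2T(v_1-v_0)x)$$
commutes with $T\oplus T$. It turns our subspace into an invariant one close to the graph of $\Delta=\Delta_{v_1}$.

Let $\sigma$ exchange the two coordinates, and let $W$ be the intersection of this subspace with its image under $\sigma$. Since $\Delta^2\approx I$, the space $W$ is still close to the graph of $\Delta$. On $W$, the involution $\sigma$ commutes exactly with the action of $B''$, which we again denote by $T$.

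Let $\pi$ be the first projection on $W$. Let $W'$ consist of the points of $W$ which lie on the graph of $\Delta$ and project into $V'$. Restrict $\mathcal V$ once more, to a most populated coset of $\pi W'$. The last two restrictions cost a factor $p^{O(\theta)}$.

For $v,v'\in\mathcal V$ write $v-v'=\pi w$ with $w\in W'$, and put $b=v+v'-2v_1\in B''$. By Claim 6(c) and the symmetry of $M$,
$$(\Delta+M(b))(v-v')=0 .$$
By (7), it follows that $w+\sigma T(b)w$ lies in the fixed small subspace $K'=\sigma\pi^{-1}K$.

The subspaces $W_j=T(B'')^jW$ are $\sigma$-invariant and decrease to zero. If $w\in W_j$, then $w\in W_{j+1}+(K'\cap W_j)$. Identify a translate of $\mathcal V$ with a subset of $W'$. Its points in one coset of $W_j$ lie in at most
$$|K'\cap W_j|\,/\,|K'\cap W_{j+1}|$$
cosets of $W_{j+1}$. Multiplying over $j$ gives $|\mathcal V|\le|K'|$. ∎

**Claim 8.** *If $C(\mathcal N_P,\mathbb F_p)=1/n$, then $p\in P$.*

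*Proof.* By Claim 1 and repetition of codes, there are list schemes with $\theta=o(r)$. If $p\in\{2,3\}\setminus P$, Claim 5 gives $I\approx pG_p=0$, which is impossible. So assume $p\ge5$. We construct approximate interpretations of $\Pi$.

*The points.* Triangularize $T$ over $\overline{\mathbb F}_p$. The diagonal entries form a Galois-invariant multiset of additive maps $B\to\overline{\mathbb F}_p$, which we call characters. Let $\psi(s)$ be the least number of distinct nonzero restrictions of characters to a subspace of $B$ of codimension at most $s$ in $V$.

By Galois invariance, the common kernel of these restrictions has codimension at most $s+\psi(s)$ in $V$. Claim 7 gives
$$\psi(s)\ge2^{-p}r-s-O(\theta).$$
Also $\psi$ is non-increasing and at most $2r$. Let an integer $\Lambda$ tend to infinity so slowly that $\Lambda^{\Lambda+1}\theta=o(r)$. For some $s=\Lambda^i\theta$ with $1\le i\le\Lambda$, we have $\psi(s)-\psi(\Lambda s)\le2r/\Lambda$.

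Let $B_*$ attain $\psi(s)$, and let $\Omega$ be the set of nonzero restrictions to $B_*$. Then $|\Omega|\ge(2^{-p}-o(1))r$. The choice of $s$ gives the following property.

> (S) On any subspace of $B_*$ of codimension $O(s)$, all but $o(r)$ points of $\Omega$ have a restriction which is nonzero and is shared with no other point.

*The permutations.* Let $g$ be a permutation letter. By Claim 6(b), the graph of $g$ satisfies the hypothesis of Lemma 6 for the family $T(b)\oplus T(gb)$ on $\{b\in B:gb\in B\}$. Both projections of the resulting invariant subspace have small kernel and cokernel.

So, on a subspace of small codimension, the multisets $\{\lambda\}$ and $\{\lambda\circ g\}$ of characters agree up to $O(\theta)$ entries. By (S), composition with $g$ induces an injection from all but $o(r)$ points of $\Omega$ into $\Omega$. Extend it to a permutation. Since $gg^{-1}\approx I$, the letter $g^{-1}$ induces its inverse outside $o(r)$ points.

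*The subsets.* Let $c$ be a subset letter. By Claim 6(b) and Lemma 1, on a subspace of small codimension,
$$M(cb)c\approx cM(b),\qquad M(\bar cb)\bar c\approx\bar cM(b).$$
Multiplying these on the right by $\bar c$ and $c$ respectively gives $cM(b)\approx M(b)c$. Replacing $b$ by $\bar cb$ and $cb$ respectively gives $cM(\bar cb)\approx0$ and $\bar cM(cb)\approx0$, on a further subspace of small codimension.

By Lemma 6 there is an invariant subspace close to $\operatorname{im}c$. On it $T(\bar cb)$ has small rank, and on its quotient $T(cb)$ has small rank. A nonzero character is nonzero at half of the $b$'s or more, and rank bounds the number of nonzero eigenvalues.

Hence all but $O(\theta)$ characters satisfy $\lambda\circ c=\lambda$ or $\lambda\circ c=0$ on a subspace of small codimension. Interpret $c$ as the set of points of the first kind.

*The relations.* Let $w$ be a fixed word. By induction on its length, there is a subspace of codimension $O(s)$ on which $\lambda\circ w$ equals the point $\lambda w$, or zero if that point is undefined, for all but $o(r)$ points $\lambda$. By (S), any relation $w=w'$ or $w=0$ which holds up to small rank therefore holds at all but $o(r)$ points.

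This applies to the relations of $\Pi$, by Claim 5. It applies to $w_p=0$ as well, because the derivation of (2) uses (1) only $O(1)$ times. Claim 3(b) gives $p\in P$. ∎

**Theorem 1.** *Let $k/n$ be a positive rational number and $P$ a set of primes. The following are equivalent.*

1. *$P$ is a $\Pi_2$ set.*
2. *There is a sum-network whose capacity is $k/n$ over every finite field with characteristic in $P$, and less than $k/n$ over every other finite field.*
3. *$P=\{p:C(\mathcal N,\mathbb F_p)\ge k/n\}$ for some sum-network $\mathcal N$.*

*Proof.* Assume 1, and write the fraction with $n\ge2$. By Claims 1, 4 and 8, the capacity of $\mathcal N_P$ is at most $1/n$, with equality exactly when the characteristic is in $P$. Replacing each edge by $k$ parallel edges multiplies the capacity by $k$. This proves 2, which implies 3.

Assume 3. Let $\mathsf M_{p,i}$ search through all codes over $\mathbb F_p$ for a solution of rate greater than $k/n-2^{-i}$. These machines halt for every $i$ exactly when $p\in P$. ∎

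**Theorem 2.** *(a) There is a sum-network $\mathcal N$ such that no algorithm, given a prime $p$ and a rational $\varepsilon>0$, computes $C(\mathcal N,\mathbb F_p)$ to within $\varepsilon$.*

*(b) Fix a finite field $\mathbb F$ of characteristic at least 5. Deciding whether a given sum-network has $C(\mathcal N,\mathbb F)\ge1$ is $\Pi_2$-complete. No algorithm, given $\mathcal N$ and a rational $\varepsilon>0$, computes $C(\mathcal N,\mathbb F)$ to within $\varepsilon$.*

*Proof.* In both parts, an approximation algorithm would let us enumerate the instances with capacity less than one.

For (a), apply Theorem 1 with $k/n=1$ to a computably enumerable set of primes which is not computable.

For (b), the search above shows that the problem is in $\Pi_2$. Given a computable sequence of machines $\mathsf M_i$, put $\mathsf M_{p,i}=\mathsf M_i$ for every $p$, and take $k=n=2$. Omit the symbols $G_q$, which matter only in characteristics 2 and 3. The network can then be computed from a description of the sequence. Its capacity over $\mathbb F$ reaches one exactly when every $\mathsf M_i$ halts. This condition is $\Pi_2$-complete, so its complement is not computably enumerable. ∎

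## VII. Conclusion

Finite and co-finite sets are a small part of the ways in which a sum-network can depend on its field. For every positive rational rate, the sets of characteristics over which the zero-error coding capacity reaches that rate are exactly the $\Pi_2$ sets. Thus the restriction that comes from searching through all codes is the only one. Over any fixed finite field of characteristic at least 5, the capacity cannot be approximated to arbitrary precision.

We have not proved the latter statement in characteristics 2 and 3. The proof also does not cover vanishing-error capacity, linear coding capacity, or multiple-unicast networks, whose demands supply no group structure.

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[2] S.-Y. R. Li, R. W. Yeung and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, 2003.

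[3] R. Dougherty, C. Freiling and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, 2005.

[4] A. Ramamoorthy and M. Langberg, "Communicating the sum of sources over a network," *IEEE J. Sel. Areas Commun.*, 2013.

[5] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[6] B. K. Rai and N. Das, "On the capacity of sum-networks," *Proc. Allerton Conf.*, 2013.

[7] N. Das and B. K. Rai, "Sum-networks: Dependency on characteristic of the finite field under linear network coding," arXiv:1610.08408.

[8] A. Tripathy and A. Ramamoorthy, "Sum-networks from incidence structures: construction and capacity analysis," arXiv:1611.01887.

[9] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[10] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

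[11] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," preprint, 2025.

[12] "Skew characteristic sets of matroids," arXiv:2612.26370.

[13] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[14] W. T. Gowers, B. Green, F. Manners and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

[15] "A polynomial inverse theorem for the $U^4(\mathbf F_p^n)$-norm," arXiv:2612.13906.

[16] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[17] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[18] B. Durand, A. Romashchenko and A. Shen, "Fixed-point tile sets and their applications," *J. Comput. Syst. Sci.*, 2012.

[19] N. Aubrun and M. Sablik, "Simulation of effective subshifts by two-dimensional subshifts of finite type," *Acta Appl. Math.*, 2013.

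[20] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[21] A. Cohen and G. Moshkovitz, "Structure vs. randomness for bilinear maps," *Discrete Analysis*, 2022.

[22] G. Moshkovitz and D. G. Zhu, "Schur complements for tensors and multilinear commutative rank," preprint.

[23] G. R. Kempf, "Instability in invariant theory," *Ann. of Math.*, 1978.

[24] H. Derksen, "The G-stable rank for tensors and the cap set problem," *Algebra & Number Theory*, 2022.

[25] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[26] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, 2013.

[27] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, 2012.

[28] X.-D. Hou, K. H. Leung and Q. Xiang, "A generalization of an addition theorem of Kneser," *J. Number Theory*, 2002.

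[29] D. Kazhdan and T. Ziegler, "Approximate cohomology," *Selecta Math.*, 2018.
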